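# Sharp Sensitivity Exponents for Persistence Diagrams of the Distance to a Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Kim, Sohn and Awan proved that persistence diagrams of the $L^p$ distance to a measure (DTM) have bottleneck sensitivity $O(n^{-1/p})$, and left open whether this can be improved for $p>1$. We find the exact order for every $p$ and every homological degree. In degree zero their bound is sharp. In positive degrees the order is $n^{-\theta}$, where $\theta=3/(p+2)$ for $p\le2$ and $\theta=(2p-1)/p^2$ for $p\ge2$. For the usual $L^2$-DTM this is $n^{-3/4}$. The upper bound follows from a new stability theorem, and the lower bound from measures with few atoms. The same exponent gives the minimax estimation rate $n^{-\theta/2}$ in every dimension. It also gives the optimal cost $(n\epsilon)^{-\theta}$ of $\epsilon$-differential privacy, up to constants in the plane and up to logarithms in $\mathbb R^3$. In higher dimensions we obtain this cost, up to logarithms, for distributions whose diagrams have boundedly many points.

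## 1 Introduction

A persistence diagram summarizes the components, loops and voids of a data set. Releasing it under differential privacy (DP; Dwork et al., 2006) requires knowing its *sensitivity*, the distance it can move when one observation is replaced.

Kang et al. (2023) began the study of this quantity. They showed that the sensitivity of Čech diagrams does not decrease with the sample size $n$, whereas diagrams of the $L^p$-DTM have sensitivity $O(n^{-1/p})$. They therefore built their mechanism on $p=1$, although the original DTM of Chazal et al. (2011) has $p=2$. Their matching lower bound covers only $p=1$ in degree zero. In their Section 3.2 they report an experiment with order $1/n$ for $p=2$, and raise the possibility of a better general bound. In their Section 4.2 they also ask how sharp their estimation rate $n^{-1/d}$ is.

The general bounds we know for DTM diagrams all come from comparing the two functions in the supremum norm. This includes the Wasserstein stability of Chazal et al. (2011) and Buchet et al. (2016). Chazal, Massart and Michel (2016) bound the sampling error of the $p$th power of the DTM, which gives $n^{-1/(2p)}$ for diagrams, up to logarithms. Chazal et al. (2018) prove $\sqrt n$ limit theorems for the squared DTM of a fixed regular distribution. In a different problem, with discontinuous signals, Henneuse (2024) avoids the supremum norm by interleaving persistence modules directly. We follow that general strategy.

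**Our Contributions:** For $p\ge1$ and homological degree $q$, put

$$
\theta_q=\begin{cases}1/p,&q=0,\\[2pt] 3/(p+2),&q\ge1,\ 1\le p\le2,\\[2pt] (2p-1)/p^2,&q\ge1,\ p\ge2.\end{cases}\tag{1.1}
$$

- We prove that the $q$th diagram is a $\theta_q$-Hölder function of the measure, with a constant independent of the dimension. For $p>1$ and $q\ge1$, the diagram is thus polynomially more stable than the function defining it.
- We construct examples attaining this exponent, so the sensitivity has exact order $n^{-\theta_q}$. In every degree, $p=1$ is the only choice with sensitivity $O(1/n)$.
- We show that the minimax estimation rate is $n^{-\theta_q/2}$.
- We prove the lower bound $(n\epsilon)^{-\theta_q}$ for every $\epsilon$-DP mechanism, and give mechanisms matching it in the cases listed in the abstract.

For $p=2$ the rates are as follows. The middle column is also the best that supremum-norm stability can give in positive degrees.

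| | $q=0$ | $q\ge1$ |
|---|---|---|
| Sensitivity | $n^{-1/2}$ | $n^{-3/4}$ |
| Minimax estimation error | $n^{-1/4}$ | $n^{-3/8}$ |
| Minimax privacy error in the plane | $(n\epsilon)^{-1/2}$ | $(n\epsilon)^{-3/4}$ |

**Organization:** Section 2 collects definitions and standard tools. Section 3 determines the sensitivity, and Section 4 treats estimation and privacy. Section 5 discusses limitations. The proofs are in the appendix.

## 2 Preliminaries

**Notation.** All data lie in the closed unit ball $E\subset\mathbb R^d$; other radii follow by scaling. We fix $p\in[1,\infty)$, $m\in(0,1)$ and $0\le q\le d-1$. We write $B(x,r)$ for a closed ball, $\delta_y$ for a point mass, and $\|\cdot\|$ for the total mass of the variation of a signed measure. A data set $D\in E^n$ has empirical measure $\mu_D$, and $H(D,D')$ is the Hamming distance. Subscripts on $\lesssim$, $\gtrsim$ and $\approx$ list the parameters on which the constants depend.

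### 2.1 The DTM and Its Diagrams

For a probability measure $\mu$ on $E$, let $G^\mu_x(s)=\mu(B(x,s))$ and $r_\mu(x)=\inf\{s\ge0:G_x^\mu(s)\ge m\}$. The $L^p$-DTM at resolution $m$ is the function $f_\mu$ given by

$$
f_\mu(x)^p=\int_0^\infty ps^{p-1}\Big(1-\frac{G_x^\mu(s)}m\Big)_+ds=\min_\lambda\int|x-y|^p\,d\lambda(y).\tag{2.1}
$$

The minimum is over probability measures $\lambda\le\mu/m$ (see Chazal et al., 2011). A minimizer $\lambda_x$ takes the mass nearest to $x$, so that

$$
\lambda_x(B(x,s))=\min\{1,G_x^\mu(s)/m\}\quad\text{for all }s\ge0.\tag{2.2}
$$

The function $f_\mu$ is 1-Lipschitz, and $f_\mu\le r_\mu\le2$ on $E$. When $m=k/n$, the value $f_{\mu_D}(x)^p$ is the average of $|x-y|^p$ over the $k$ nearest data points $y$.

For continuous $f$, let $L_f(s)=\{x\in E:f(x)\le s\}$. We write $\mathcal P_q(\mu)$ for the diagram of $s\mapsto H_q(L_{f_\mu}(s))$, using singular homology over a field, and set $\mathcal P_q(D)=\mathcal P_q(\mu_D)$. Sublevel sets in $\mathbb R^d$ give the same diagrams, because moving radially towards $E$ decreases $f_\mu$. All finite coordinates lie in $[0,2]$, so bottleneck distances $d_B$ between these diagrams are at most $2$.

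### 2.2 Stability and Nerves

We use two standard results.

*Stability* (Chazal, de Silva, Glisse and Oudot, 2016). Continuous functions on $E$ have well-defined diagrams. If their sublevel persistence modules are $\eta$-interleaved, the diagrams are at bottleneck distance at most $\eta$. In particular, this holds when the functions differ by at most $\eta$.

*Nerve theorem* (see Bauer et al., 2023). The union of finitely many increasing families of compact convex sets has the same persistent homology as the filtration of their nerves.

### 2.3 Differential Privacy

A mechanism $\mathcal M$ is $\epsilon$-DP if $\mathbb P(\mathcal M(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in S)$ for all events $S$ whenever $H(D,D')\le1$. Iterating gives, for all $D$ and $D'$,

$$
\mathrm{TV}(\mathcal M(D),\mathcal M(D'))\le1-e^{-\epsilon H(D,D')}\le\epsilon H(D,D').\tag{2.3}
$$

The following facts are in Dwork and Roth (2014). Privacy parameters add under composition. A vector of $\ell^1$-sensitivity $\Delta$ becomes $\epsilon$-DP when independent Laplace noise of scale $\Delta/\epsilon$ is added to its coordinates. Finally, let $u_D$ be a utility of sensitivity $1$ on a finite set $\mathcal Y$. The exponential mechanism (McSherry and Talwar, 2007) draws $Y$ with probability proportional to $e^{\epsilon u_D(Y)/2}$. It is $\epsilon$-DP, and

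$$
\mathbb E\,u_D(Y)\ge\max u_D-\tfrac2\epsilon(\log|\mathcal Y|+1).\tag{2.4}
$$

## 3 Sensitivity of $L^p$-DTM Persistence Diagrams

The following example shows where the exponent $3/4$ comes from.

**Example.** Let $p=d=2$ and let $t>0$ be small. Put mass $m(1-t)$ at the origin, and divide the rest equally among three unit vectors $v_i$ at angles of $120^\circ$. Near the origin,

$$
f(x)^2=\min_i|x-tv_i|^2+t-t^2 .
$$

The sublevel sets there are unions of three discs. They enclose a hole from level $\sqrt{t-t^2/4}$ to level $\sqrt t$, which gives a bar of length about $t^{3/2}/8$. Moving one observation from the origin to some $v_i$ increases $t$ by $1/(mn)$. This shifts the bar by about $1/(2mn\sqrt t)$. A matching can either follow the shift or send the bar to the diagonal. The two costs balance when $t\approx(mn)^{-1/2}$, where both have order $(mn)^{-3/4}$.

### 3.1 A Hölder Stability Theorem

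Let $h_{x,r}(y)=(r-|x-y|)_+$, and define

$$
\beta(\mu,\nu)=\frac1m\sup\Big\{\Big|\int h_{x,r}\,d(\mu-\nu)\Big|:\ x\in E,\ 0\le r\le\max\{r_\mu(x),r_\nu(x)\}\Big\}.
$$

Each $h_{x,r}$ is 1-Lipschitz. With $W_1$ denoting the Wasserstein distance, we get

$$
\beta(\mu,\nu)\le\frac{W_1(\mu,\nu)}m,\qquad\beta(\mu_D,\mu_{D'})\le\frac{2H(D,D')}{mn}.\tag{3.1}
$$

The quantity $\beta$ can be much smaller than $W_1/m$, which Section 4 exploits.

**Theorem 1 (Stability).** *For all probability measures $\mu,\nu$ on $E$,*

$$
d_B(\mathcal P_q(\mu),\mathcal P_q(\nu))\lesssim_p\beta(\mu,\nu)^{\theta_q}.
$$

The proof shows that $f_\mu$ and $f_\nu$ can be far apart only near a tight, isolated cluster whose mass is almost exactly $m$. Near such a cluster, the minimizers in (2.1) nearly coincide. Uniform convexity then forces every cycle there to die quickly. We can therefore flatten both functions near these clusters while hardly changing their diagrams in positive degrees. The change of formula at $p=2$ reflects the modulus of convexity of $|x|^p$.

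### 3.2 Matching Lower Bounds

All our lower bounds use one construction.

**Proposition 2 (Extremal pairs).** *Let $m\le1/3$. There are $\zeta_0=\zeta_0(p,q)\in(0,1)$ and $M_0=M_0(q)$ such that, for each $0<\zeta\le\zeta_0$, some probability measures $\mu,\nu$ on $E$ satisfy:*

1. *$d_B(\mathcal P_q(\mu),\mathcal P_q(\nu))\gtrsim_{p,q}\zeta^{\theta_q}$;*
2. *$\mathrm{TV}(\mu,\nu)=m\zeta$ and $\chi^2(\nu\,\|\,\mu)\le3m\zeta^2$;*
3. *both diagrams have at most $M_0$ points.*

*If $mn\zeta/4$ is an integer, they can be chosen as empirical measures of data sets in $E^n$ at Hamming distance $mn\zeta$.*

For an integer $h\ge1$, put

$$
\Delta_q(h)=\sup_{H(D,D')\le h}d_B(\mathcal P_q(D),\mathcal P_q(D')).
$$

The base sensitivity of Kang et al. is $\Delta_q(1)$. From now on, $k_0$ denotes a sufficiently large constant depending on $p$ and $q$.

**Theorem 3 (Exact order of the sensitivity).** *We always have $\Delta_q(h)\lesssim_p(h/(mn))^{\theta_q}$. If $m\le1/3$, $mn\ge k_0$ and $1\le h\le mn$, then*

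$$
\Delta_q(h)\approx_{p,q}\Big(\frac h{mn}\Big)^{\theta_q}.
$$

**Remark.** For $p>1$ and $q\ge1$ we have $1/p<\theta_q<1$. The case $q=0$ shows that DTMs of adjacent data sets can differ by order $(mn)^{-1/p}$ in the supremum norm. Hence no uniform bound on that norm implies the positive-degree result.

## 4 Estimation and Privatization of the Diagrams

Throughout this section, $n\ge3$ and $0<\epsilon\le1$.

### 4.1 Estimation Error

Let $\Gamma=\min\{1/m,\ d\log n\}$.

**Theorem 4.** *If $D$ is an i.i.d. sample of size $n$ from $\mu$, then*

$$
\mathbb E\,d_B(\mathcal P_q(D),\mathcal P_q(\mu))\lesssim_p\Big(\frac\Gamma{mn}\Big)^{\theta_q/2}.
$$

*If $m\le1/3$ and $mn\ge k_0$, every estimator $\widehat{\mathcal P}$ satisfies*

$$
\sup_\mu\mathbb E\,d_B(\widehat{\mathcal P},\mathcal P_q(\mu))\gtrsim_{p,q}(mn)^{-\theta_q/2}.
$$

*The lower bound holds even among measures whose diagrams have at most $M_0$ points.*

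For fixed $m\le1/3$, the empirical diagram is therefore minimax up to constants that do not depend on $d$.

### 4.2 An Exponential Mechanism in Every Dimension

Like Kang et al., we first restrict the output to diagrams with at most $M\ge1$ points. Let $A_M(D)$ be the bottleneck distance from $\mathcal P_q(D)$ to the set of such diagrams. Let $\mathcal Y$ consist of those whose finite coordinates lie in $[0,2]\cap n^{-1}\mathbb Z$, with one infinite bar if $q=0$ and none otherwise. Put

$$
J=\frac{M\log n}\epsilon,\qquad\alpha_J=\Big(\frac J{mn}\Big)^{\theta_q},\qquad
u_D(\mathcal P)=-\inf_{D'\in E^n}\Big\{H(D,D')+\frac J{\alpha_J}\,d_B(\mathcal P,\mathcal P_q(D'))\Big\}.
$$

This is a penalized form of the inverse sensitivity utility (Asi and Duchi, 2020). Let $\mathcal P_{\rm DP}$ be the output of the exponential mechanism for $u_D$ on $\mathcal Y$.

**Theorem 5.** *This mechanism is $\epsilon$-DP, and for every $D$,*

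$$
\mathbb E\,d_B(\mathcal P_{\rm DP},\mathcal P_q(D))\lesssim_pA_M(D)+\Big(\frac{M\log n}{mn\epsilon}\Big)^{\theta_q}.
$$

*If $D$ is an i.i.d. sample from $\mu$ and $\mathcal P_q(\mu)$ has at most $M$ points, then*

$$
\mathbb E\,d_B(\mathcal P_{\rm DP},\mathcal P_q(\mu))\lesssim_p\Big(\frac\Gamma{mn}\Big)^{\theta_q/2}+\Big(\frac{M\log n}{mn\epsilon}\Big)^{\theta_q}.
$$

*Conversely, let $m\le1/3$, $mn\epsilon\ge k_0$ and $M\ge M_0$. For every $\epsilon$-DP mechanism there is such a $\mu$ on which its expected error is $\gtrsim_{p,q}(mn)^{-\theta_q/2}+(mn\epsilon)^{-\theta_q}$.*

### 4.3 Arbitrary Data in Dimension at Most Three

In the dimensions of the experiments of Kang et al., no restriction on the number of bars is needed. Let $\Lambda=1$ for $d\le2$, and $\Lambda=\log^4(2n\epsilon)$ for $d=3$.

**Theorem 6.** *Let $d\le3$ and $n\epsilon\ge2$. There is an $\epsilon$-DP mechanism returning a measure $\tilde\mu$ such that, for all $D$, $m$, $p$ and $q$,*

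$$
\mathbb E\,d_B(\mathcal P_q(\tilde\mu),\mathcal P_q(D))\lesssim_p\Big(\frac\Lambda{mn\epsilon}\Big)^{\theta_q}.
$$

*In any dimension, if $m\le1/3$ and $mn\epsilon\ge k_0$, every $\epsilon$-DP mechanism $\mathcal M$ satisfies*

$$
\sup_D\mathbb E\,d_B(\mathcal M(D),\mathcal P_q(D))\gtrsim_{p,q}(mn\epsilon)^{-\theta_q}.
$$

The mechanism adds Laplace noise at several resolutions, a standard device (see Xiao et al., 2011). Its analysis uses the fact that the kink of $h_{x,r}$ meets few grid cells. The same idea appears in zonoid approximation (Matoušek, 1996; Siegel, 2023).

## 5 Discussion

The sensitivity bound of Kang et al. cannot be improved in degree zero, and in positive degrees it improves exactly to (1.1). This confirms their preference for $p=1$ in every degree.

Our rates are worst-case rates, and the extremal measures vary with $n$. If the DTM is bounded away from zero, Lemma 7 below gives a bound linear in $\beta$. This is consistent with the order $1/n$ that they observed. The same lemma gives a linear bound for diagrams of $f_\mu^p$, whose coordinates are no longer lengths.

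Some questions are not settled here. For $d\ge4$ and arbitrarily many bars, we do not claim that the lower bound in Theorem 6 is attained. We have not determined whether the factors $\Gamma$, $\Lambda$ and $M\log n$ are necessary. We also give no efficient sampler for the mechanism of Theorem 5.

## Appendix A. Proofs of the Main Results

The letters $C,c$ denote positive constants depending at most on $p$. Put

$$
a=\max\{2,p\},\qquad b=\frac a{a-1}.
$$

Then $\theta_q=(1+b)/(p+b)$ for $q\ge1$.

### A.1 Proofs of the Results in Section 3

Theorem 1 rests on two lemmas. The first compares the two measures at a single point.

**Lemma 7.** *Let $\beta=\beta(\mu,\nu)$, $x\in E$ and $r=r_\mu(x)>0$. Then*

$$
f_\mu(x)^p-f_\nu(x)^p\le2p\beta r^{p-1},\qquad\nu(B(x,r/2))\le m(1+4\beta/r).
$$

*Proof.* Let $\Psi(u)=m^{-1}\int_0^u(G_x^\nu-G_x^\mu)(s)\,ds$. Since $\int h_{x,u}\,d\mu=\int_0^uG_x^\mu(s)\,ds$, we have $|\Psi|\le\beta$ on $[0,r]$. Also $G_x^\mu<m$ on $[0,r)$ and $G^\mu_x\ge m$ on $[r,\infty)$. By (2.1) and integration by parts,

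$$
f_\mu(x)^p-f_\nu(x)^p\le\int_0^rps^{p-1}\Psi'(s)\,ds\le2p\beta r^{p-1}.
$$

For the second claim, monotonicity of $G_x^\nu$ gives

$$
\frac r2\Big(\frac{G_x^\nu(r/2)}m-1\Big)\le\Psi(r)-\Psi(r/2)\le2\beta.\qquad\blacksquare
$$

Call $(x,r)$, with $r>0$, a *$\tau$-well* of $\mu$ if

$$
f_\mu(x)\le\tau r\qquad\text{and}\qquad\mu(B(x,r/2))\le m(1+\tau^p).
$$

The second lemma says that sublevel sets in a well are almost star-shaped.

**Lemma 8.** *For $p>1$ there is $\tau_0=\tau_0(p)\in(0,1/400]$ with the following property. Let $0<\tau\le\tau_0$, let $(x,r)$ be a $\tau$-well of $\mu$, and put $f=f_\mu$ and $W=B(x,r/8)$. Then:*

1. *$|z-x|\le2(f(z)+\tau r)$ for all $z\in W$.*
2. *There is $x_*\in E\cap B(x,4\tau r)$ such that, for all $z\in W$, we have $f\le f(z)+C\tau^{1+b}r$ on the segment $[z,x_*]$.*

*Proof.* **The minimizers nearly coincide.** Markov's inequality for $\lambda_x$ gives $\mu(B(x,r/8))/m\ge1-(8\tau)^p$. Put $S=B(x,r/2)$. For $z\in W$ we have $B(x,r/8)\subset B(z,r/4)\subset S$, so (2.2) yields $\lambda_z(S)\ge1-(8\tau)^p$.

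The measure $\mu|_S/m$ dominates $\lambda_z|_S$ and has mass at most $1+\tau^p$. Hence $\|\lambda_z-\mu|_S/m\|\le3(8\tau)^p$, and

$$
\|\lambda_z-\lambda_{z'}\|\le(48\tau)^p\qquad(z,z'\in W).\tag{A.1}
$$

In particular, the common part $\lambda_z\wedge\lambda_{z'}$ has mass at least $1/2$. Minkowski's inequality for that measure gives

$$
|z-z'|\le2(f(z)+f(z'))\qquad(z,z'\in W).\tag{A.2}
$$

This proves the first claim.

**The center.** Write $F_z(w)=\int|w-y|^p\,d\lambda_z(y)$. This function is convex and continuously differentiable. It satisfies $F_z\ge f^p$, with equality at $z$.

Let $x_*$ minimize $f$ on $W$. By (A.2), $|x_*-x|\le4\tau r$, so $x_*$ is interior to $W$. It is therefore a local minimum of $F_{x_*}$, and $\nabla F_{x_*}(x_*)=0$. If $|x_*|>1$, this gradient would have positive inner product with $x_*$. Thus $x_*\in E$.

**The estimate along a segment.** Fix $z\in W$, and put $s=f(z)$ and $\rho=|z-x_*|$. By convexity of $F_z$, it suffices to show

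$$
F_z(x_*)^{1/p}\le s+C\tau^{1+b}r.\tag{A.3}
$$

We may assume $F_z(x_*)>s^p$. Then $0<\rho\le4s$ by (A.2), and $F_z(x_*)\le(5s)^p$. Subtracting $\nabla F_{x_*}(x_*)=0$ and using Hölder's inequality with (A.1), we get

$$
\begin{aligned}
|\nabla F_z(x_*)|&\le p\int|x_*-y|^{p-1}\,d|\lambda_z-\lambda_{x_*}|(y)\\
&\le48p\tau\,\big(F_z(x_*)+F_{x_*}(x_*)\big)^{1-1/p}\le C\tau s^{p-1}.
\end{aligned}\tag{A.4}
$$

Next we use the classical uniform convexity inequality, valid for $u\ne v$:

$$
|v|^p-|u|^p-p|u|^{p-2}\langle u,v-u\rangle\ge c\,|v-u|^a(|u|+|v|)^{p-a}.\tag{A.5}
$$

To verify it, note that the Hessian of $|w|^p$ is at least $p\min\{1,p-1\}|w|^{p-2}I$. Apply Taylor's formula along $w=u+t(v-u)$. For $p<2$, use $|w|\le|u|+|v|$. For $p\ge2$, use $|w|\ge|v-u|/8$, which holds outside an interval of $t$ of length $1/4$.

Take $u=x_*-y$ and $v=z-y$ in (A.5), and integrate against $\lambda_z$. The mean of $|u|+|v|$ is at most $6s$, and $p-a\le0$. So Jensen's inequality and (A.4) give

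$$
0<F_z(x_*)-s^p\le s^p\big(C\tau(\rho/s)-c(\rho/s)^a\big).
$$

It follows that $\rho/s\le C\tau^{1/(a-1)}$, and hence $F_z(x_*)\le s^p(1+C\tau^b)$. For small $\tau_0$ it also follows that $\rho\le s/2$. Then $s\le f(x_*)+\rho\le\tau r+s/2$, so $s\le2\tau r$. Together these give (A.3). $\blacksquare$

**Proof of Theorem 1.** Write $f=f_\mu$, $g=f_\nu$ and $\beta=\beta(\mu,\nu)$. Since $f\le r_\mu\le2$, Lemma 7 and symmetry give

$$
|f-g|^p\le|f^p-g^p|\le p2^p\beta\quad\text{on }E.
$$

By stability, this settles the cases $q=0$, $p=1$ and $\beta=0$. In the remaining case, put

$$
\tau=\beta^{1/(p+b)},\qquad\alpha=\beta^{\theta_q}=\tau^{1+b}=\beta\tau^{1-p}.
$$

We may assume $\tau\le\tau_0$, because the bottleneck distance is at most $2$.

**Step 1: large differences occur only in common wells.** Call $x\in E$ *bad* if $|f(x)-g(x)|>4p\alpha$. For a bad point, put $R(x)=r_\mu(x)$ if $f(x)>g(x)$, and $R(x)=r_\nu(x)$ otherwise. In the first case, Lemma 7 gives

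$$
4p\alpha f(x)^{p-1}<f(x)^p-g(x)^p\le2p\beta R(x)^{p-1},
$$

so $f(x)<\tau R(x)$. The second case is symmetric. Thus every bad point satisfies

$$
4\alpha<\max\{f(x),g(x)\}<\tau R(x).\tag{A.6}
$$

In particular, $4\beta/R(x)<\beta\tau/\alpha=\tau^p$. The measure defining $R(x)$ gives $B(x,R(x)/2)$ mass less than $m$. By Lemma 7, the other gives it mass at most $m(1+\tau^p)$. So $(x,R(x))$ is a $\tau$-well of both measures.

**Step 2: finitely many disjoint wells suffice.** Choose bad points $x_1,x_2,\dots$ as follows, writing $R_i=R(x_i)$. Among the bad points outside $\bigcup_{j<i}B(x_j,R_j/8)$, take $x_i$ with $R_i$ at least half the supremum of $R$ over those points. By (A.6), the chosen points are more than $\alpha/(2\tau)$ apart, so the process stops.

For $i<j$ we have $R_j\le2R_i$, and therefore $|x_i-x_j|>R_i/8\ge(R_i+R_j)/24$. Hence the balls $B_i=B(x_i,R_i/24)$ are disjoint. Put $\ell_i=R_i/100$. Lemma 8(1) gives

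$$
f,g\ge R_i/48-\tau R_i>\ell_i\quad\text{on }\partial B_i.\tag{A.7}
$$

Given a bad point $x$, take the first $i$ with $x\in B(x_i,R_i/8)$. Then $R(x)\le2R_i$, so $f(x),g(x)\le2\tau R_i<\ell_i$. By Lemma 8(1), $|x-x_i|\le6\tau R_i$, so $x\in B_i$.

**Step 3: fill the wells.** Define $\tilde f=\max\{f,\ell_i\}$ on $E\cap B_i$, and $\tilde f=f$ elsewhere on $E$. Define $\tilde g$ in the same way. Both functions are continuous by (A.7). They agree at every bad point, and at other points $|\tilde f-\tilde g|\le|f-g|$. Hence

$$
\sup_E|\tilde f-\tilde g|\le4p\alpha.\tag{A.8}
$$

**Step 4: filling hardly changes the diagram.** For each $s$, we have a finite disjoint union of compact sets

$$
L_f(s)=L_{\tilde f}(s)\ \sqcup\bigsqcup_{i:\ \ell_i>s}\big(L_f(s)\cap B_i\big).
$$

Thus inclusion induces an injection $\iota_s:H_q(L_{\tilde f}(s))\to H_q(L_f(s))$.

Since $R_i\le2$, Lemma 8(2) shows that each $L_f(s)\cap B_i$ contracts to a point inside $L_f(s+\eta)$, where $\eta=C\alpha$. As $q\ge1$, the map $H_q(L_f(s))\to H_q(L_f(s+\eta))$ kills the homology of these pieces. It therefore equals $\iota_{s+\eta}\psi_s$ for a unique map

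$$
\psi_s:H_q(L_f(s))\to H_q(L_{\tilde f}(s+\eta)).
$$

By injectivity of $\iota$, the maps $\psi_s$ commute with the structure maps, and $\psi_s\iota_s$ is the structure map of $\tilde f$ from $s$ to $s+\eta$. So the degree-$q$ modules of $f$ and $\tilde f$ are $\eta$-interleaved. The same holds for $g$ and $\tilde g$. With (A.8), stability gives

$$
d_B(\mathcal P_q(\mu),\mathcal P_q(\nu))\le2\eta+4p\alpha\le C\beta^{\theta_q}.\qquad\blacksquare
$$

**Proof of Proposition 2.** In each case we define a family $\mu_t$ and take $\mu=\mu_{t_0}$ and $\nu=\mu_{t_0+\zeta}$.

**Degree zero.** Fix a unit vector $v_0$, let

$$
\mu_t=m(1-t)\delta_0+(1-m+mt)\delta_{v_0},
$$

and take any $t_0\in[-\zeta/2,0]$. Both atoms of $\mu$ have mass at least $m$, so $\mathcal P_0(\mu)=\{(0,1/2),(0,\infty)\}$.

Every probability measure $\lambda\le\nu/m$ gives $v_0$ mass at least $\zeta/2$. Thus $f_\nu\ge\frac12(\zeta/2)^{1/p}$ outside $B(v_0,1/2)$, while $f_\nu(x)=|x-v_0|$ inside. So no finite bar of $\nu$ is born before $\frac12(\zeta/2)^{1/p}$. Matching the point $(0,1/2)$ therefore costs at least $\min\{\frac14,\frac12(\zeta/2)^{1/p}\}$, which proves claim 1.

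**Positive degree.** Put $\tau=\zeta^{1/(p+b)}$, so that $\zeta\le\tau^p$. Choose $\zeta_0$ so that $\tau\le1/100$ and $4(q+1)\tau^p\le1/2$. Let $v_0,\dots,v_{q+1}$ be the unit vertices of a regular simplex in $\mathbb R^{q+1}\subset\mathbb R^d$. They sum to zero, and $\langle v_i,v_j\rangle=-1/(q+1)$ for $i\ne j$.

Set $\sigma=\tau$ if $p<2$, and $\sigma=0$ if $p\ge2$. Let $\gamma=\frac12(\delta_{\sigma v_0}+\delta_{-\sigma v_0})$. Fix any $w\in[3m\tau^p,4m\tau^p]$ and $t_0\in[\tau^p,2\tau^p]$. For $t\in[\tau^p,3\tau^p]$, define

$$
\mu_t=m(1-t)\gamma+w\sum_{i=1}^{q+1}\delta_{v_i}+\big(1-m(1-t)-(q+1)w\big)\delta_{v_0}.
$$

Every vertex has mass at least $mt$, and $v_0$ has mass at least $m$. On $B(0,1/4)$, the atoms of $\gamma$ are nearer than all the vertices. So there

$$
f_{\mu_t}^p=\min_iF_i,\qquad F_i(x)=(1-t)\int|x-y|^p\,d\gamma(y)+t|x-v_i|^p .
$$

On $B(v_0,1/4)$ we have $f_{\mu_t}(x)=|x-v_0|$. Outside these two balls, the atoms within distance $1/8$ have total mass at most $m/2$, so $f_{\mu_t}\ge1/16$.

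For $s<1/16$, the sublevel set thus consists of a convex component at $v_0$ and the union of the $q+2$ convex sets $\{x\in B(0,1/4):F_i(x)\le s^p\}$. A complex on $q+2$ vertices has nonzero $H_q$ only when it is the boundary of the full simplex. We determine when the nerve has this form.

The convex function $\sum_iF_i$ has zero gradient at the origin, where all the $F_i$ agree. Hence the full intersection first becomes nonempty when $s^p$ equals

$$
T_t=(1-t)\sigma^p+t\le4\tau^p.
$$

For the facets, put $\rho=\tau^b/(4q+4)$ and $x=-\rho v_j$. For $i\ne j$,

$$
|x-v_i|^2=1-\frac{2\rho}{q+1}+\rho^2\le1-\frac\rho{q+1},\qquad\text{so}\qquad|x-v_i|^p\le1-\frac\rho{2q+2}.
$$

Moreover,

$$
\int|x-y|^p\,d\gamma(y)\le\sigma^p+\rho^a\tau^{p-a}\le\sigma^p+\frac{\tau^p\rho}{4q+4}.
$$

The first inequality is an equality for $p\ge2$. For $p<2$ it follows from Jensen's bound $(\tau^2+\rho^2)^{p/2}$ on the integral. The second inequality uses $b(a-1)=a$. Since $t\ge\tau^p$, we obtain

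$$
F_i(-\rho v_j)\le T_t-\frac\zeta{(4q+4)^2}\qquad(i\ne j).
$$

By the nerve theorem, $\mathcal P_q(\mu_t)$ has exactly one point born before $1/16$. It dies at $T_t^{1/p}\le1/25$, and is born no later than $(T_t-\zeta/(4q+4)^2)^{1/p}$.

The derivative of $u^{1/p}$ is at least $\tau^{1-p}/(4p)$ on $(0,4\tau^p]$, and $T_{t_0+\zeta}-T_{t_0}\ge\zeta/2$. So both the length of this bar and the difference between its death times under $\mu$ and $\nu$ are $\gtrsim_{p,q}\zeta\tau^{1-p}=\zeta^{\theta_q}$. A matching sends the bar of $\mu$ to the diagonal, to the corresponding bar of $\nu$, or to a bar born at or after $1/16$. Each choice costs $\gtrsim_{p,q}\zeta^{\theta_q}$. This proves claim 1.

**The remaining claims.** In both constructions, $\nu$ is obtained from $\mu$ by moving mass $m\zeta$ from the central cluster to $v_0$. Thus $\mathrm{TV}(\mu,\nu)=m\zeta$, and

$$
\chi^2(\nu\,\|\,\mu)=\frac{m\zeta^2}{1-t_0}+\frac{m^2\zeta^2}{\mu(\{v_0\})}\le3m\zeta^2 .
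$$

There are at most $q+4$ atoms, and a minimizer in (2.1) is determined by an ordering of the atoms. Each DTM is therefore a minimum of at most $(q+4)!$ convex functions. The nerve theorem gives claim 3 with $M_0=2^{(q+4)!}$.

Finally, suppose $mn\zeta/4$ is an integer. The permitted interval for $t_0$ has length at least $\zeta/2\ge2/(mn)$, so we can make $mn(1-t_0)$ an even integer. Then $mn(1-t_0-\zeta)$ is even too. The interval for $w$ has length at least $m\zeta\ge4/n$, so we can make $nw$ an integer. All masses are then multiples of $1/n$. $\blacksquare$

**Proof of Theorem 3.** The upper bound follows from Theorem 1 and (3.1). For the lower bound, let $h'=\min\{h,\lfloor\zeta_0mn/4\rfloor\}$. For large $k_0$ we have $h'\gtrsim_{p,q}h$. The function $\Delta_q$ is nondecreasing and subadditive. Proposition 2 with $\zeta=4h'/(mn)$ therefore gives

$$
4\Delta_q(h)\ge\Delta_q(4h')\gtrsim_{p,q}\Big(\frac h{mn}\Big)^{\theta_q}.\qquad\blacksquare
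$$

### A.2 Proofs of the Results in Section 4

The lower bounds use Le Cam's two-point inequality. For random diagrams $Y,Y'$ and fixed diagrams $\mathcal P,\mathcal P'$,

$$
\mathbb E\,d_B(Y,\mathcal P)+\mathbb E\,d_B(Y',\mathcal P')\ge\big(1-\mathrm{TV}(Y,Y')\big)\,d_B(\mathcal P,\mathcal P').\tag{A.9}
$$

It follows by integrating the triangle inequality against the common part of the two laws.

**Proof of Theorem 4.** We prove the upper bound once for each term of the minimum defining $\Gamma$.

Let $D=(y_1,\dots,y_n)$, and let $\xi_i$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that $\mathbb E\sup_t|\sum_i\xi_i\varphi(t_i)|\le2\,\mathbb E\sup_t|\sum_i\xi_it_i|$ when $\varphi$ is 1-Lipschitz, $\varphi(0)=0$ and $t$ ranges over a bounded set. Together with symmetrization, it gives

$$
m\,\mathbb E\beta(\mu_D,\mu)\le\frac4n\,\mathbb E\sup_{x\in E,\ 0\le r\le2}\Big|\sum_i\xi_i(r-|x-y_i|)\Big|.
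$$

The kernel $\frac12(|x|+|y|-|x-y|)$ is positive semidefinite (Schoenberg, 1938). Hence

$$
|x-y|=|x|+|y|-2\langle\Phi(x),\Phi(y)\rangle
$$

for a map $\Phi$ from $E$ into the unit ball of a Hilbert space. By Cauchy–Schwarz, the expected supremum above is at most $6\sqrt n$. So $\mathbb E\beta\le24/(m\sqrt n)$. Theorem 1 and Jensen's inequality give the bound with $1/m$ in place of $\Gamma$.

Next put $\kappa=d\log n/n$. We may assume $\kappa\le m$, since otherwise the claim is trivial. Balls have VC dimension $d+1$. By the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-1/n$ every ball $B$ satisfies

$$
|\mu_D(B)-\mu(B)|\le C\sqrt{\kappa\max\{\mu(B),\mu_D(B)\}}.
$$

For $B=B(x,s)$ with $s<\max\{r_\mu(x),r_{\mu_D}(x)\}$, one of the two masses is below $m$. Their difference is then at most $C\sqrt{\kappa m}$. Integrating in $s$ gives $\beta\le C\sqrt{\kappa/m}$, and Theorem 1 applies. The exceptional event contributes at most $2/n$ to the expected error.

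For the lower bound, apply Proposition 2 with $\zeta=(6mn)^{-1/2}$. The Kullback–Leibler divergence between the sample laws is at most $n\chi^2\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$, and (A.9) completes the proof. $\blacksquare$

**Proof of Theorem 5.** The utility has sensitivity at most $1$ by the triangle inequality for $H$, so the mechanism is $\epsilon$-DP. For any $D'$, Theorem 3 and the inequality $t^{\theta_q}\le1+t$ give

$$
d_B(\mathcal P,\mathcal P_q(D))\le d_B(\mathcal P,\mathcal P_q(D'))+C\alpha_J\big(1+H(D,D')/J\big).
$$

Taking the infimum over $D'$ yields

$$
d_B(\mathcal P,\mathcal P_q(D))\le C\alpha_J\big(1-u_D(\mathcal P)/J\big).
$$

Choosing $D'=D$ and rounding coordinates shows that $-\max u_D\le(J/\alpha_J)(A_M(D)+1/n)$. Also $\log|\mathcal Y|\le CM\log n$. By (2.4), the expected error is at most $C(\alpha_J+A_M(D)+1/n)$. This proves the first bound, since $1/n\le\alpha_J$.

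If $\mathcal P_q(\mu)$ has at most $M$ points, then $A_M(D)\le d_B(\mathcal P_q(D),\mathcal P_q(\mu))$. The second bound now follows from Theorem 4.

The first term of the lower bound also follows from Theorem 4. For the second term we use the standard coupling argument (see Acharya et al., 2021). Apply Proposition 2 with $\zeta=1/(2mn\epsilon)$. Couple the two samples coordinatewise so that their expected Hamming distance is $mn\zeta=1/(2\epsilon)$. By (2.3), the output laws have total variation distance at most $1/2$. Now apply (A.9). $\blacksquare$

**Proof of Theorem 6.** For the lower bound, take $h=\lceil1/\epsilon\rceil$ in Theorem 3. By (2.3), outputs on data sets at distance at most $h$ have total variation distance at most $1-e^{-2}$. Then (A.9) gives the claim. We turn to the upper bound.

**The mechanism.** Let $V_j=2^{-j}\mathbb Z^d\cap[-1,1]^d$. For $v\in V_j$, let $\phi_{j,v}$ be the piecewise multilinear hat function of this grid. At each level these functions are nonnegative and sum to one. For $0\le j\le j_*=\lceil\log_2(n\epsilon)\rceil$, release

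$$
X_{j,v}=\int\phi_{j,v}\,d\mu_D+Z_{j,v},
$$

where the $Z_{j,v}$ are independent Laplace variables of scale $\kappa_j=2(j+1)(j+2)/(n\epsilon)$. Each level has $\ell^1$-sensitivity at most $2/n$. Since $\sum_j1/((j+1)(j+2))\le1$, the release is $\epsilon$-DP.

**Expansion of $h_{x,r}$.** Let $I_j$ be multilinear interpolation on $V_j$, with $I_{-1}=0$. For $(x,r)\in E\times[0,2]$, put $w_{j,v}(x,r)=(h_{x,r}-I_{j-1}h_{x,r})(v)$. The grids are nested, so

$$
I_{j_*}h_{x,r}=\sum_{j\le j_*}\sum_{v\in V_j}w_{j,v}\phi_{j,v},\qquad\sup_E|h_{x,r}-I_{j_*}h_{x,r}|\le\frac C{n\epsilon}.
$$

The Lipschitz property gives $|w_{j,v}|\le C2^{-j}$. Only $O(2^{j(d-1)})$ vertices lie within $8\cdot2^{-j}$ of $x$ or of the sphere $\partial B(x,r)$. At any other vertex $v$, with $j\ge1$, the function $h_{x,r}$ is smooth on a level-$(j-1)$ cell containing $v$. Its second derivatives there are at most $C/|v-x|$, so $|w_{j,v}|\le C4^{-j}/|v-x|$. Summing over shells around $x$ gives

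$$
\sum_vw_{j,v}^2\le C4^{-j}\Big(2^{j(d-1)}+\sum_{1\le l\le C2^j}l^{d-3}\Big)\le C2^{-j(3-d)}.\tag{A.10}
$$

**The noise.** Each $w_{j,v}$ is $C$-Lipschitz in $(x,r)$. Take a $2^{-4j}$-net of $E\times[0,2]$ with at most $C2^{16j}$ points. Passing to the net changes $\sup_{x,r}|\sum_vw_{j,v}Z_{j,v}|$ by at most $C\kappa_j2^{-j}$ in expectation. At a net point,

$$
\mathbb E\exp\Big(t\sum_vw_{j,v}Z_{j,v}\Big)=\prod_v\big(1-t^2\kappa_j^2w_{j,v}^2\big)^{-1}\le2
$$

whenever $t^2\kappa_j^2\sum_vw_{j,v}^2\le1/4$. Summing these exponential moments over the net and using (A.10), we get

$$
\mathbb E\sup_{x,r}\Big|\sum_vw_{j,v}Z_{j,v}\Big|\le C\kappa_j(j+1)2^{-j(3-d)/2}.
$$

Hence $\widehat h(x,r)=\sum_{j,v}w_{j,v}(x,r)X_{j,v}$ satisfies

$$
\mathbb E\sup_{x,r}\Big|\widehat h(x,r)-\int h_{x,r}\,d\mu_D\Big|\le\frac C{n\epsilon}\sum_{j\le j_*}(j+1)^32^{-j(3-d)/2}\le\frac{C\Lambda}{n\epsilon}.
$$

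**The output.** Fix a finite $1/n$-net, in $W_1$, of the probability measures on $E$. Let $\tilde\mu$ be a member minimizing $\sup_{x,r}|\widehat h(x,r)-\int h_{x,r}\,d\tilde\mu|$. This is post-processing, so it preserves privacy. The triangle inequality gives $\mathbb E\beta(\tilde\mu,\mu_D)\le C\Lambda/(mn\epsilon)$. Theorem 1 and Jensen's inequality complete the proof. $\blacksquare$
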